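# A Least-Squares Proof of the Ellipsoid Regret Bound for Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Online Convex Optimization (OCO) when the feasible set $\mathcal K\subset\mathbb R^d$ is available only through a separation oracle. Mhammedi (NeurIPS 2025) showed that $\tilde O(\sqrt{dT}+d^2)$ regret is achievable with $\tilde O(1)$ oracle calls per round, with the asphericity $\kappa$ of $\mathcal K$ entering only through logarithms. That proof tracks approximate gauge subgradients and approximate projections onto a sequence of ellipsoids.

We give a short, self-contained proof of the same second-order guarantee, through a simplified algorithm that needs neither ingredient. The argument applies one identity, completing the square, to both the ellipsoid and the online learner. It covers the original range of learning rates with no loss in the constants. It also lowers the worst-case cost of a round to $O(\log T)$ oracle calls and $O(d^2+d\log T)$ arithmetic operations.

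## 1 Introduction

In OCO, a learner repeatedly chooses a point $w_t$ in a convex set $\mathcal K$ and then sees a subgradient $g_t$ of a convex loss. Standard algorithms stay feasible by projecting onto $\mathcal K$. This can be much harder than finding one violated constraint, which has motivated algorithms that use only a separation oracle.

The first such algorithms [10, 7] have regret $O(\kappa\sqrt T)$, where $\kappa=R/r$ compares the radii of an outer and an inner ball for $\mathcal K$. Mhammedi [11] improved this to $\tilde O(\sqrt{dT}+\kappa d)$, and then removed the polynomial dependence on $\kappa$ altogether [12]. For subgradients of norm at most $G$, any $T\ge2$ and any $0<\eta\le 1/(10dGR)$, Theorem 4.1 of [12] provides feasible iterates such that, for all $u\in\mathcal K$,

$$
\sum_{t=1}^T\langle g_t,w_t-u\rangle\le\frac\eta2\sum_{t=1}^T\langle g_t,w_t-u\rangle^2+\frac{d\log(1+9d^2T^2\kappa^2)}{2\eta}+50d^2GR(1+\log\kappa).\tag{1}
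$$

Each round costs $O((C_{\rm sep}+d^\omega)\log(T\kappa))$, where $C_{\rm sep}$ is the cost of an oracle call and $\omega$ is the exponent of matrix multiplication.

**Contributions.** We prove this guarantee from elementary linear algebra, using no earlier result on online learning or the ellipsoid method. The main step is a choice of surrogate loss. It is the square of an affine function based at an *infeasible* query point, and it weights the separating normal independently of the gradient. The two inequalities required of this surrogate hold exactly, and they allow the inner learner to be unconstrained least squares. Table 1 shows the resulting gain in running time.

**Limitations.** The theorem in [12] is worded as a guarantee for the algorithm of that paper. We establish the guarantee under the same assumptions, with the same oracle and no additional input, but for a simplified algorithm. We make no claim about the iterates of the original one. As in [12], costs count operations on real numbers.

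*Table 1: Separation-based algorithms for OCO, omitting the factor $GR$ in the regret.*

| Papers | Regret | Cost per round |
|---|---|---|
| [10, 7] | $O(\kappa\sqrt T)$ | $\tilde O(C_{\rm sep}+d)$ |
| [11] | $\tilde O(\sqrt{dT}+\kappa d)$ | $\tilde O(C_{\rm sep}+d^2)$, amortized |
| [12] | $\tilde O(\sqrt{dT}+d^2)$ | $O((C_{\rm sep}+d^\omega)\log(T\kappa))$ |
| This paper | $\tilde O(\sqrt{dT}+d^2)$ | $O((C_{\rm sep}+d)\log T+d^2)$ |

**Related works.** The overall plan comes from [12]: retract an inner iterate toward the center of an enclosing ellipsoid, and give up a round to shrink the ellipsoid whenever a separating hyperplane passes near that center. Retraction by bisection appears in [10]. Correcting the gradient by a normal vector appears in [6, 5], and the use of a second-order learner to absorb large corrections is from [11].

Several papers reduce or avoid the projections in the Online Newton Step (ONS) of [9]; see [13, 15]. The closest to ours is by Bai, Zhang and Zhang [2]. They leave the ONS iterate unconstrained, observing that the corrected linear loss is no smaller there than at the played point. We use a sign condition of the same kind. Their algorithm obtains it from a Euclidean projection onto $\mathcal K$, which is not available here. Sign conditions also underlie the second-order perceptron [4] and Sakaue's algorithm for contextual recommendation [14].

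The remaining ingredients are classical: the least-squares identity and its log-determinant bound [1, 9], shallow cuts [8], and the derivation of ellipsoid updates by adding quadratic inequalities [3]. We prove the versions we use.

## 2 Preliminaries

Section 2.1 fixes the setting, and Section 2.2 describes our two subroutines.

### 2.1 Setup and Notation

Let $d\ge2$ and let $\mathcal K\subset\mathbb R^d$ be closed and convex. In round $t\in[T]$ the learner plays $w_t\in\mathcal K$ and receives $g_t\in\partial f_t(w_t)$, where the convex loss $f_t$ may be chosen adaptively. For $u\in\mathcal K$ we write

$$\Delta_t(u):=\langle g_t,w_t-u\rangle\ \ge\ f_t(w_t)-f_t(u).$$

**Definition 2.1 (Separation oracle).** Given $z\in\mathbb R^d$, the oracle $\mathrm{Sep}(z)$ returns $0$ if $z\in\mathcal K$. Otherwise it returns $v\neq0$ with $\langle v,u\rangle<\langle v,z\rangle$ for all $u\in\mathcal K$. One call costs $C_{\rm sep}$.

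**Assumption 2.1.** For all $t$, $\|g_t\|\le G$.

**Assumption 2.2.** There are $0<r\le R$ and a possibly unknown point $c_0$ with $\mathbb B(c_0,r)\subseteq\mathcal K\subseteq\mathbb B(0,R)$.

Here $\|\cdot\|$ is the Euclidean norm and $\mathbb B(c,r)$ is a closed Euclidean ball. We set $\kappa:=R/r$, and $\|x\|_A:=\sqrt{x^\top Ax}$ for $A\succ0$.

### 2.2 Bisection and Least Squares

The first subroutine depends on a known point $w_0\in\mathcal K$. It returns a point $w$ to be played, which is always feasible, and a point $z$ to be passed to the oracle.

> **Algorithm 1** $\mathrm{Bisect}(c,x)$
>
> 1. If $x\in\mathcal K$, return $(w,z)=(x,x)$.
> 2. If $c\notin\mathcal K$, return $(w,z)=(w_0,c)$.
> 3. Set $(w,z)\leftarrow(c,x)$. While $\|w-z\|>R/T$, replace $w$ by the midpoint $(w+z)/2$ if the midpoint lies in $\mathcal K$, and otherwise replace $z$ by it. Return $(w,z)$.

When it returns on Line 3, we have $c\in\mathcal K$, $z\notin\mathcal K$, and $z$ lies on the segment $[c,x]$.

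The second subroutine adds a square to a quadratic. Given $x\in\mathbb R^d$, $A\succ0$ and an affine function $\ell$ with gradient $a$, put $s:=a^\top A^{-1}a$ and define

$$
\mathrm{LS}(x,A,\ell):=(x^+,A^+),\qquad x^+:=x-\frac{\ell(x)}{1+s}A^{-1}a,\qquad A^+:=A+aa^\top .
$$

**Lemma 2.1 (Completing the square).** *We have $\det A^+=(1+s)\det A$ and, for all $u\in\mathbb R^d$,*

$$
\|u-x\|_A^2+\ell(u)^2=\|u-x^+\|_{A^+}^2+\frac{\ell(x)^2}{1+s}.
$$

The proof is in Appendix A.

## 3 Overview and Limitations of the Previous Proof

The only earlier proof of (1) that we know is the one in [12]. Most of its length comes from two sources.

**Approximate gauge subgradients.** The inner learner in [12] receives an approximate subgradient of a surrogate built from the gauge function of $\mathcal K-c_t$, where $c_t$ is the center of the current ellipsoid. One must show, through polar sets, that bisection approximates both the gauge and its subgradient. Both errors are then carried through a case analysis on the sign of a gradient term [12, Appendices A and E.1].

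**Approximate projections.** The inner learner is ONS, projected onto the current ellipsoid in a changing matrix norm. Each projection is a search for a Lagrange multiplier, which needs two bracketing estimates and a Lipschitz estimate. The ONS analysis is then repeated with inexact projections. This requires an upper bound on the axes of the ellipsoid and an accuracy of $\kappa^{-18}T^{-2}$ [12, Appendices C and D].

Replacing ONS by an unconstrained learner such as that of [2] would address only the second source. The surrogate below removes both.

## 4 Algorithm and Guarantees

We explain the algorithm in Section 4.1 and state its guarantees in Section 4.2.

### 4.1 Algorithm Overview and Design Rationale

The algorithm keeps a least-squares state $(x_t,A_t)$ and an ellipsoid $\mathcal E_t:=\{u:\|u-c_t\|_{B_t}\le1\}$. Each round updates one of the two and carries the other over unchanged.

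> **Algorithm 2** Least-squares ellipsoid algorithm for OCO
>
> **require:** $T$, $R$, $\eta$, and a point $w_0\in\mathcal K$.
>
> Set $x_1=c_1=0$, $A_1=B_1=I/R^2$, and $\rho=1+\frac{2}{3d^2}$. For $t=1,\dots,T$:
>
> 1. Set $(w_t,z_t)\leftarrow\mathrm{Bisect}(c_t,x_t)$. Play $w_t$ and observe $g_t$.
> 2. Set $v_t\leftarrow\mathrm{Sep}(z_t)$. If $v_t\ne0$, divide it by $\|v_t\|_{B_t^{-1}}$. Set $\beta_t\leftarrow\langle v_t,z_t-c_t\rangle$.
> 3. *(Cut round.)* If $v_t\neq0$ and $\beta_t<\frac1{3d}$, set
> $$q_t(u):=\frac{\frac12+\langle v_t,u-c_t\rangle}{\sqrt d},\qquad (c_{t+1},B_t^+)\leftarrow\mathrm{LS}(c_t,B_t,q_t),\qquad B_{t+1}\leftarrow B_t^+/\rho .$$
> 4. *(Learning round.)* Otherwise, set
> $$a_t:=\eta g_t+\frac{v_t}{1+\beta_t},\qquad \ell_t(u):=1+\langle a_t,u-z_t\rangle,\qquad (x_{t+1},A_{t+1})\leftarrow\mathrm{LS}(x_t,A_t,\ell_t).$$

**Regret as a sum of squares.** For every real $\Delta$,

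$$
\Delta-\frac\eta2\Delta^2=\frac{1-(1-\eta\Delta)^2}{2\eta}.\tag{2}
$$

Thus (1) says that $\sum_t(1-\eta\Delta_t(u))^2$ cannot fall far below $T$. Lemma 2.1 gives such a lower bound for a sum of squares $\sum_t\ell_t(u)^2$ whenever each $\ell_t$ is at least $1$ at the current minimizer $x_t$. It does not matter where $x_t$ lies. We therefore want $\ell_t(x_t)\ge1$, with $|\ell_t|$ at most about $1-\eta\Delta_t$ on $\mathcal K$.

**Choice of surrogate.** The ellipsoid and the separating hyperplane confine $\mathcal K$ to a slab, on which the penalty $\langle v_t,z_t-u\rangle/(1+\beta_t)$ lies in $[0,1]$. This gives the upper bound on $|\ell_t|$.

From $c_t$ to $z_t$, the normal raises $\ell_t$ by $\beta_t/(1+\beta_t)$, while the gradient lowers it by at most $1/(4d)$. If $\beta_t\ge1/(3d)$, then $\ell_t$ increases along this ray, so $\ell_t(x_t)\ge\ell_t(z_t)=1$. If $\beta_t<1/(3d)$, the hyperplane is close enough to $c_t$ to shrink the ellipsoid.

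### 4.2 Algorithm Guarantees

All statements below concern Algorithm 2 under Assumptions 2.1 and 2.2, with $T\ge2$, $w_0\in\mathcal K$ and $0<\eta\le1/(10dGR)$. The first lemma, proved in Appendix B, controls the ellipsoids.

**Lemma 4.1 (Ellipsoids).** *There are at most $24d^2\log\kappa$ cut rounds. In every round, $\|v_t\|\le1/r$ and*

$$
-1\le\langle v_t,u-c_t\rangle\le\beta_t\qquad\text{for all }u\in\mathcal K.\tag{3}
$$

Let $\mathcal L\subseteq[T]$ be the set of learning rounds. The next two lemmas and the theorem are proved in Appendix C.

**Lemma 4.2 (Surrogates).** *For all $t\in\mathcal L$ and $u\in\mathcal K$:*

1. $\ell_t(x_t)\ge1$;
2. $\ell_t(u)^2\le2$ *and* $\ell_t(u)^2\le(1-\eta\Delta_t(u))^2+3\eta GR/T$.

**Lemma 4.3 (Least squares).** *For all $u\in\mathcal K$,*

$$\sum_{t\in\mathcal L}\big(1-\ell_t(u)^2\big)\le d\log(9T\kappa^2).$$

*Moreover, $\|x_t\|\le R\sqrt{2T}$ for all $t\in[T]$.*

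**Theorem 4.1 (Main Regret).** *For any sequence $(g_t)$, the iterates $w_t$ lie in $\mathcal K$ and satisfy, for all $u\in\mathcal K$,*

$$
\sum_{t=1}^T\langle g_t,w_t-u\rangle\le\frac\eta2\sum_{t=1}^T\langle g_t,w_t-u\rangle^2+\frac{d\log(9T\kappa^2)}{2\eta}+48d^2GR\log\kappa+\frac32GR.\tag{4}
$$

*Every round uses at most $5+2\log_2T$ oracle calls and $O(d^2+d\log T)$ further operations.*

Comparing terms shows that (4) implies (1). Since $\omega\ge2$ and $\kappa\ge1$, the cost is also within $O((C_{\rm sep}+d^\omega)\log(T\kappa))$.

**Regret bound after tuning $\eta$.** Let $L:=\log(9T\kappa^2)$ and $\eta=\min\{\frac1{10dGR},\frac1{2GR}\sqrt{dL/T}\}$. Because $|\Delta_t(u)|\le2GR$, the regret is at most $2GR\sqrt{dTL}+O(d^2GRL)$.

**Rates for stochastic optimization.** Suppose in addition that, given the past, $g_t$ has mean $\bar g_t\in\partial f(w_t)$ and $\mathbb E\|g_t-\bar g_t\|^2\le\sigma^2$. Let $u$ minimize the convex function $f$ over $\mathcal K$. Then $\langle\bar g_t,w_t-u\rangle\in[0,2GR]$, so

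$$\mathbb E[\Delta_t(u)^2]\le2GR\,\mathbb E[\Delta_t(u)]+4R^2\sigma^2.$$

Take expectations in (4) and absorb the first term of this bound into the left side, using $\eta GR\le1/20$. With $\eta=\min\{\frac1{10dGR},\frac1{2\sigma R}\sqrt{dL/T}\}$, Jensen's inequality shows that the average iterate has expected error $O(R\sigma\sqrt{dL/T}+d^2GRL/T)$. This is the rate in [12].

## 5 Discussion on Computational Efficiency

The cost of a round does not depend on $\kappa$. The separating inequality is used at $z_t$, where the oracle certifies it exactly. The only error caused by bisection is therefore $\langle g_t,w_t-z_t\rangle$, and a Euclidean accuracy of $R/T$ suffices however thin $\mathcal K$ is. The radius $r$ is used only in the analysis and in tuning $\eta$. Apart from bisection, a round consists of a constant number of matrix-vector products and one rank-one update.

## A Completing the Square (Proof of Lemma 2.1)

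**Proof.** The determinant formula is $\det(I+A^{-1}aa^\top)=1+s$. Let $h:=x-x^+$ and $y:=u-x$. Since $A^+A^{-1}a=(1+s)a$, we have $A^+h=\ell(x)a$. Hence

$$
\begin{aligned}
\|y+h\|_{A^+}^2&=\|y\|_A^2+\langle a,y\rangle^2+2\ell(x)\langle a,y\rangle+\frac{s\,\ell(x)^2}{1+s}\\
&=\|y\|_A^2+\ell(u)^2-\frac{\ell(x)^2}{1+s}.\qquad\square
\end{aligned}
$$

## B Ellipsoid Updates (Proof of Lemma 4.1)

**Proof.** *Containment.* We show by induction that $\mathcal K\subseteq\mathcal E_t$ for $t\le T+1$. The case $t=1$ is Assumption 2.2. If $\mathcal K\subseteq\mathcal E_t$, then (3) holds in round $t$: the left inequality is Cauchy–Schwarz and the right one is separation.

The ellipsoid changes only in a cut round. There, (3) and $\beta_t<\frac1{3d}$ give $q_t(u)^2\le\frac1d(\frac12+\frac1{3d})^2$ on $\mathcal K$. Apply Lemma 2.1 with $s=1/d$ and $q_t(c_t)^2=\frac1{4d}$. For $u\in\mathcal K$,

$$
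\begin{aligned}
\|u-c_{t+1}\|_{B_t^+}^2&\le1+\frac1d\Big(\frac12+\frac1{3d}\Big)^2-\frac1{4(d+1)}\\
&=1+\frac1{4d(d+1)}+\frac1{3d^2}+\frac1{9d^3}\ \le\ \rho,
\end{aligned}
$$

because $d\ge2$ and $\frac14+\frac13+\frac1{18}\le\frac23$. Thus $\mathcal K\subseteq\mathcal E_{t+1}$.

*Norm of $v_t$.* For any unit vector $e$, both points $c_0\pm re$ lie in $\mathcal E_t$, so $2r\|e\|_{B_t}\le2$. Therefore $B_t\preceq I/r^2$, and $r\|v_t\|\le\|v_t\|_{B_t^{-1}}\le1$.

*Number of cuts.* By Lemma 2.1, each cut round raises $\log\det B_t$ by

$$
\log\Big(1+\frac1d\Big)-d\log\rho\ \ge\ \frac1d-\frac1{2d^2}-\frac2{3d}\ \ge\ \frac1{12d}.
$$

Since $B_1=I/R^2$ and $B_{T+1}\preceq I/r^2$, the total increase is at most $2d\log\kappa$. So there are at most $24d^2\log\kappa$ cut rounds. $\square$

## C OCO Analysis

### C.1 Surrogates (Proof of Lemma 4.2)

**Proof.** Fix $t\in\mathcal L$. Algorithm 1 did not return on Line 2, since that gives $v_t\ne0$ and $\beta_t=0$, which is a cut round. Hence $\|w_t-z_t\|\le R/T\le R/2$, and

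$$
|\eta\langle g_t,z_t-u\rangle|\le\tfrac52\eta GR\le\frac1{4d}\qquad\text{for all }u\in\mathcal K.\tag{5}
$$

*Item 1.* If Algorithm 1 returned on Line 1, then $z_t=x_t$ and $\ell_t(x_t)=1$. If it returned on Line 3, then $c_t\in\mathcal K$ and $v_t\ne0$, so $\beta_t\ge\frac1{3d}$. By (5) with $u=c_t$,

$$
\langle a_t,z_t-c_t\rangle=\eta\langle g_t,z_t-c_t\rangle+\frac{\beta_t}{1+\beta_t}\ge-\frac1{4d}+\frac1{3d+1}\ge0 .
$$

Since $x_t-z_t$ is a nonnegative multiple of $z_t-c_t$, we get $\ell_t(x_t)\ge1$.

*Item 2.* Write $\ell_t(u)=1-y-p$, where

$$
y:=\eta\langle g_t,z_t-u\rangle,\qquad p:=\frac{\beta_t-\langle v_t,u-c_t\rangle}{1+\beta_t}.
$$

We have $p\in[0,1]$ by (3) and $|y|\le\frac18$ by (5). So $-y\le\ell_t(u)\le1-y$, and therefore

$$\ell_t(u)^2\le(1-y)^2\le2.$$

The numbers $y$ and $\eta\Delta_t(u)$ both lie in $[-\frac18,\frac18]$ and differ by at most $\eta GR/T$. The map $y\mapsto(1-y)^2$ is $3$-Lipschitz on that interval, which gives the second bound. $\square$

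### C.2 Least Squares (Proof of Lemma 4.3)

**Proof.** For $\tau\in\mathcal L$ let $s_\tau:=a_\tau^\top A_\tau^{-1}a_\tau$. Repeated use of Lemma 2.1 gives, for all $t\le T+1$ and $u\in\mathbb R^d$,

$$
F_t(u):=\frac{\|u\|^2}{R^2}+\sum_{\tau\in\mathcal L,\,\tau<t}\ell_\tau(u)^2=\|u-x_t\|_{A_t}^2+\sum_{\tau\in\mathcal L,\,\tau<t}\frac{\ell_\tau(x_\tau)^2}{1+s_\tau}.\tag{6}
$$

By Item 1 of Lemma 4.2, each term of the last sum is at least $\frac1{1+s_\tau}\ge1-\log(1+s_\tau)$. The determinant formula of Lemma 2.1 then yields

$$F_{T+1}(u)\ge|\mathcal L|-\log\det(R^2A_{T+1}).$$

By Lemma 4.1, $\|a_\tau\|\le\eta G+1/r\le\sqrt2/r$, so $R^2A_{T+1}\preceq(1+2T\kappa^2)I\preceq 3T\kappa^2I$. For $u\in\mathcal K$ we have $\|u\|\le R$, and thus

$$
\sum_{t\in\mathcal L}\big(1-\ell_t(u)^2\big)\le1+d\log(3T\kappa^2)\le d\log(9T\kappa^2).
$$

Finally, (6) shows that $x_t$ minimizes $F_t$. Item 2 of Lemma 4.2 therefore gives, for $t\le T$,

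$$\|x_t\|^2/R^2\le F_t(x_t)\le F_t(w_0)\le1+2(t-1)\le2T.\qquad\square$$

### C.3 OCO Regret (Proof of Theorem 4.1)

**Proof.** Algorithm 1 always returns a feasible $w_t$. Fix $u\in\mathcal K$ and write $\Delta_t=\Delta_t(u)$. By (2), Item 2 of Lemma 4.2, and Lemma 4.3,

$$
\sum_{t\in\mathcal L}\Big(\Delta_t-\frac\eta2\Delta_t^2\Big)\le\sum_{t\in\mathcal L}\Big(\frac{1-\ell_t(u)^2}{2\eta}+\frac{3GR}{2T}\Big)\le\frac{d\log(9T\kappa^2)}{2\eta}+\frac32GR .
$$

In a cut round, $\Delta_t-\frac\eta2\Delta_t^2\le2GR$. By Lemma 4.1, these rounds contribute at most $48d^2GR\log\kappa$ in total. Adding the two contributions proves (4).

*Computational cost.* Bisection starts only when $c_t\in\mathcal K$. By Lemma 4.3, the initial segment then has length at most $R+R\sqrt{2T}\le2RT$, so there are at most $\lceil\log_2(2T^2)\rceil\le2+2\log_2T$ halvings. Each takes one oracle call and $O(d)$ operations. The round makes at most three other oracle calls.

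The algorithm needs to store only the inverses of $A_t$ and $B_t$. The Sherman–Morrison formula $(A^+)^{-1}=A^{-1}-A^{-1}aa^\top A^{-1}/(1+s)$ updates them, so the rest of the round takes $O(d^2)$ operations. $\square$
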